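# Adaptive Multiple Regression by Projection without a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a regression function on a possibly unbounded domain of $\mathbb R^p$ with tensor product models, the loss being the squared norm weighted by the design distribution. We construct an estimator that satisfies an oracle inequality over all models, with no condition on their Gram matrices. The covariates are only assumed independent, the regression function square integrable, and the conditional variance of the noise bounded by an unknown constant. For identically distributed covariates, the leading constant is arbitrarily close to one. The remainder involves the mass that the squared regression function can put on a small set, and we prove matching lower bounds for it. For $p\ge2$, these show that choosing among non-nested models has a cost even when each of them is stable, so that the general case of an oracle inequality of Dussap cannot hold as stated. We also give a condition on the design under which this cost disappears.

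**Keywords** nonparametric regression · model selection · oracle inequality · leverage · lower bound

## 1 Introduction

We observe $n$ pairs from the random design regression model
$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with covariates in a possibly unbounded set $A=A_1\times\dots\times A_p\subset\mathbb R^p$. Let $\mu_i$ be the law of $X_i$ and let $\mu:=\frac1n\sum_i\mu_i$. Errors are measured in the norm $\|\cdot\|_\mu$ of $\mathrm L^2(\mu)$. Our standing assumption is:

**(A)** The pairs $(X_i,\varepsilon_i)$ are independent, $\mathbb E[\varepsilon_i\mid X_i]=0$, $\mathbb E[\varepsilon_i^2\mid X_i]\le\sigma^2$, and $b\in \mathrm L^2(\mu)$.

Neither $\sigma$ nor the $\mu_i$ are known. We use the spaces $S_m$, $m\in\mathbb N_+^p$, of dimension $D_m=m_1\cdots m_p$, spanned by a tensorized basis that is orthonormal for a reference measure $\nu$. The aim is to do as well as the model that minimizes
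$$\mathcal R(m):=\inf_{t\in S_m}\|b-t\|_\mu^2+\sigma^2\frac{D_m}n .$$

Baraud (2000, 2002) obtained such guarantees for penalized least squares, with a fixed design or a design density bounded from below. Without such a lower bound, the Gram matrix $G_m$ of the basis in $\mathrm L^2(\mu)$ can be nearly singular. Cohen et al (2013) gave a stability condition for a single model, and Comte and Genon-Catalot (2020) selected among stable models when $p=1$. This approach remains in use, see Comte and Neubert (2026).

The closest work to ours is Dussap (2023), whose manuscript numbering we follow. It assumes that $\mathrm d\mu/\mathrm d\nu$ is bounded and that $b\in\mathrm L^{2r}(\mu)$ for some $r>1$. The noise is i.i.d. and independent of the design, with known variance and a moment of order $q>6$. Its Theorem 3 states that a penalized least squares estimator satisfies
$$\mathbb E\|b-\hat b_{\hat m}\|_\mu^2\le C\inf_{m\in\mathscr M_{n,\alpha}}\mathcal R(m)+\frac{C'}n,\qquad \mathscr M_{n,\alpha}:=\Big\{m:\ K_\nu^\infty(m)\big(\|G_m^{-1}\|_{\rm op}^2\vee1\big)\le\frac{\alpha n}{\log n}\Big\},\tag{1}$$
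for small $\alpha$. The square is dropped in the "compact case", where the density is also bounded from below. The restriction on $m$ is severe. For the Hermite basis and a Gaussian design it forces $m_1+\dots+m_p=O(\log n)$.

A second line of work makes no assumption on an i.i.d. design, but requires $\mathbb E[Y^2\mid X]\le M^2$. It starts with truncated least squares (Györfi et al 2002, Theorem 11.3). On one given model, the estimator of Forster and Warmuth (2002) has risk at most the squared bias plus $2M^2D_m/n$, see Mourtada et al (2022) and Yang et al (2023). Mourtada et al (2022) also give aggregation bounds under this assumption. These results need $b$ to be bounded, and they replace $\sigma^2$ by $M^2$.

Our contributions are the following.

1. We prove an oracle inequality under (A) alone, with no stability condition (Theorem 1). Its leading constant is arbitrarily close to $1$ when the $\mu_i$ are equal, and to $6$ in general. If $b\in\mathrm L^{2r}(\mu)$, the remainder attached to $m$ is at most of order $(D_m/n)^{1-1/r}$. It drops to $(\log(eD_m)/n)^{1-1/r}$ when $S_m$ is stable.
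2. Both orders are optimal for $p\ge2$ (Theorem 2 and Remark 3). In particular, no estimator satisfies (1) in the generality in which it is stated.
3. Under a condition that covers the compact case and designs comparable to a product measure, an inequality of the form (1) does hold. It needs a weaker stability constraint, and only $b\in\mathrm L^2(\mu)$ (Theorem 3).

Several of our tools are borrowed. The leave-one-out computation behind Proposition 1 follows Forster and Warmuth (2002) and Mourtada et al (2022), and the latter also use unobserved regions to prove lower bounds. Tournaments decided on blocks, and clipping at empirical quantiles, come from robust estimation (Lugosi and Mendelson 2020, 2021). Winning in two steps is the idea of the Scheffé tournament (Devroye and Lugosi 2001), and Lemma 1 uses maximal lotteries (Fishburn 1984). Our median of three estimators resembles the majority of three of Aden-Ali et al (2024), which serves another purpose.

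*Outline of the paper* Section 2 defines the estimator on one model, and Section 3 bounds its risk. Section 4 contains the adaptive procedure and the main theorem. Section 5 studies the cost of adaptation. Proofs are in Section 7.

*Notations*

- Functions are defined everywhere on $A$, and $\|t\|_\infty:=\sup_A|t|$. We write $\|t\|_n^2:=\frac1n\sum_it(X_i)^2$ and $\|\cdot\|_{2r}$ for the norm of $\mathrm L^{2r}(\mu)$. The conjugate exponent of $r$ is $r'$.
- For a seminorm $\|\cdot\|_*$ on a space $S$, let $K_*^\infty(S):=\sup_{t\in S\setminus\{0\}}\|t\|_\infty^2/\|t\|_*^2$, taken to be $+\infty$ if $S$ contains an unbounded function. We abbreviate $K^\infty_*(m):=K^\infty_*(S_m)$.
- When it is finite, $K_*^\infty(S)=\|\sum_j\psi_j^2\|_\infty$ for any $*$-orthonormal basis $(\psi_j)$ of $S$. Hence $K_n^\infty(m)\ge D_m$ and $D_m\le K_\mu^\infty(m)\le K_\nu^\infty(m)\|G_m^{-1}\|_{\rm op}$.

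## 2 Projection estimator

Let $\nu=\nu_1\otimes\dots\otimes\nu_p$, and let $(\varphi^k_j)_{j\ge0}$ be an orthonormal basis of $\mathrm L^2(A_k,\nu_k)$. The model $S_m$ is spanned by the products $\varphi^1_{j_1}(x_1)\cdots\varphi^p_{j_p}(x_p)$ with $j_k<m_k$ for all $k$.

Draw a uniform permutation $\tau$ of $\{1,\dots,n\}$, independent of the data, and set $(U_i,Z_i):=(X_{\tau(i)},Y_{\tau(i)})$. These pairs are exchangeable, and each $U_i$ has law $\mu$. The procedure has two versions.

- *Equal marginals.* If the $\mu_i$ are known to be equal, set $n_0:=n$ and $\gamma:=1$.
- *General design.* Otherwise, set $n_0:=\lfloor n/3\rfloor$ and $\gamma:=6$.

Fix $\theta\in(0,1/30]$, and let $n_2:=\lfloor\theta n_0\rfloor$ and $n_1:=n_0-3n_2$. In Sections 2 to 4, $n$ exceeds a constant $n_*(\theta,p)$. In particular $n_2\ge1$ and $n_1\ge0.29\,n$.

Let $\hat t_m$ minimize $\sum_{i\le n_1}(Z_i-t(U_i))^2$ over $S_m$. Instead of discarding an unstable model, we discard the points at which it is unstable:
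$$\ell_m(x):=\sup\Big\{t(x)^2:\ t\in S_m,\ \sum_{i\le n_1}t(U_i)^2\le1\Big\},\qquad \check b_m:=\hat t_m\,\mathbf 1_{\{\ell_m\le\theta\}}.$$
All minimizers $\hat t_m$ agree where $\ell_m$ is finite, so no invertibility is needed. We measure the instability of the model by
$$\pi_m:=\mathbb P\big[\ell_m(U_{n_1+1})>\theta\big].$$

## 3 Bound on the risk of the estimator

The largest possible cost of predicting $0$ on an event of probability $u$ is
$$\omega_b(u):=\sup\Big\{\int b^2\phi\,\mathrm d\mu:\ 0\le\phi\le1,\ \int\phi\,\mathrm d\mu\le u\Big\}.$$
This function is concave and nondecreasing, so $\omega_b(cu)\le c\,\omega_b(u)$ for $c\ge1$. It tends to $0$ at $0$ for every $b\in\mathrm L^2(\mu)$. By Hölder's inequality,
$$\omega_b(u)\le\|b\|_{2r}^2\,u^{1/r'},\qquad r\in(1,\infty].\tag{2}$$

**Proposition 1** *Under (A), for every $m$,*
$$\mathbb E\big[(\check b_m-b)^2(U_{n_1+1})\big]\le(1+\theta)^2\Big(\inf_{t\in S_m}\|b-t\|_\mu^2+\sigma^2\frac{D_m}{n_1}\Big)+\omega_b(\pi_m).$$

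With equal marginals, the left side is $\mathbb E\|\check b_m-b\|_\mu^2$. The next result bounds $\pi_m$.

**Proposition 2** *(i) For every design and every $m$, $\pi_m\le 4D_m/(\theta n)$.*

*(ii) Let $A'\subset A$ be measurable and let $0<K\le\theta n/100$. If $\sup_{A'}t^2\le K\int_{A'}t^2\,\mathrm d\mu<\infty$ for all $t\in S_m$, then*
$$\pi_m\le\mu(A\setminus A')+D_m\,e^{-n/(5K)}+e^{-n/400}.$$

## 4 Adaptive estimator

A *candidate* is a pair $g=(f,T)$ with $\|f\|_\infty\le T<\infty$. We compare finitely many candidates by a *tournament with parameters* $(\lambda,N,v)$. It reads $4v-2$ consecutive blocks of $N$ observations. The first $2v-1$ blocks form round 1 and the others form round 2. On a block $B$, let
$$\Gamma_B(g):=\frac1N\sum_{i\in B}\big(Z_i-f(U_i)\big)^2+\lambda T^2.$$
We say that $g$ *beats* $g'$ in a round if $\Gamma_B(g)\le\Gamma_B(g')$ on at least $v$ of its blocks. Thus every candidate beats itself. A *winner* is a candidate $\hat g$ such that, for every $g'$, some $g$ beats $g'$ in round 1 and is beaten by $\hat g$ in round 2.

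**Lemma 1** *Every tournament has a winner.*

If there are several, we take the first in a fixed order.

The *level* of $m$ is the integer $l\ge1$ such that $2^{l-1}\le\log_2(2D_m)<2^l$. We keep the models with $D_m\le n$. Their levels are $1,\dots,L$, where $2^L\le2\log_2(2n)$. Set
$$v_l:=3p\,2^l,\quad N_l:=\Big\lfloor\frac{n_2}{4v_l}\Big\rfloor,\quad\lambda_l:=\frac1{\theta^2N_l},\quad k_l:=\Big\lceil\frac{\lambda_ln_2}\theta\Big\rceil,\quad N_l':=\Big\lfloor\frac{n_2}{36\,l^2}\Big\rfloor.$$
For $n\ge n_*$ we have $N_l,N'_l\ge1$ and $k_l\le n_2$ for all $l\le L$. The observations $n_1+1,\dots,n_0$ are cut into three segments of length $n_2$, one for each of the following steps.

1. *Clipping.* For $m$ of level $l$, let $T_m$ be the $k_l$-th largest value of $|\check b_m(U_i)|$ on the first segment. Let $\bar b_m:=(\check b_m\wedge T_m)\vee(-T_m)$.
2. *Selection within a level.* For each $l$, let $w_l$ win the tournament with parameters $(\lambda_l,N_l,v_l)$ among the candidates $(\bar b_m,T_m)$ of level $l$. All these tournaments start at the beginning of the second segment.
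3. *Selection of the level.* Set $g_L:=w_L$. For $l=L-1,\dots,1$, let $g_l$ win the tournament with parameters $(\lambda_l,N_l',5)$ between $w_l$ and $g_{l+1}$. Each is played on the next unused observations of the third segment, which suffices since $\sum_l18N_l'\le n_2$.

Let $\hat f$ be the function in $g_1$. With equal marginals, our estimator is $\tilde b:=\hat f$. For a general design, we run the whole construction on three consecutive disjoint stretches of $n_0$ permuted observations, and $\tilde b$ is the pointwise median of the three outputs. The only tuning parameter is $\theta$.

**Theorem 1** *There are an absolute constant $C$, and constants $C'$ and $n_*$ depending only on $(\theta,p)$, such that under (A) and for $n\ge n_*$,*
$$\mathbb E\|b-\tilde b\|_\mu^2\le\min_{m:\,D_m\le n}\Big\{\gamma(1+C\theta)\,\mathcal R(m)+C'\,\omega_b\Big(\pi_m+\frac{\log(eD_m)}n\Big)\Big\}+C'\frac{\sigma^2}n .$$

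**Corollary 1** *Assume moreover that $b\in\mathrm L^{2r}(\mu)$ with $r\in(1,\infty]$. Let $d_m:=\log(eD_m)$ if $K_\mu^\infty(m)\le n/(10\log n+100/\theta)$, and $d_m:=D_m$ otherwise. Then, with a larger $C'(\theta,p)$,*
$$\mathbb E\|b-\tilde b\|_\mu^2\le\inf_{m\in\mathbb N_+^p}\Big\{\gamma(1+C\theta)\,\mathcal R(m)+C'\|b\|_{2r}^2\Big(\frac{d_m}n\Big)^{1/r'}\Big\}+C'\frac{\sigma^2}n .$$

By Jensen's inequality, the average of $\tilde b$ over $\tau$ is a non-randomized estimator with the same bounds.

*Remark 1 (Hermite basis)* Take the Hermite basis and a standard Gaussian design. Then $t(x)=\prod_kx_k^{m_k-1}e^{-x_k^2/2}$ belongs to $S_m$, so
$$\|G_m^{-1}\|_{\rm op}\ge\frac{\|t\|_\nu^2}{\|t\|_\mu^2}=\prod_k\sqrt{2\pi}\,(3/2)^{m_k-1/2}.$$
Thus $\mathscr M_{n,\alpha}$ contains only indices with $\sum_km_k=O(\log n)$, with or without the square. Suppose that the squared bias is of order $\sum_km_k^{-s_k}$, and let $\bar s$ be the harmonic mean of the $s_k$. The right side of (1) then decreases only like a power of $\log n$. Corollary 1 gives the rate $n^{-\bar s/(r'\bar s+p)}$ without knowledge of $r$, $\sigma$ or the $s_k$. For bounded $b$, this is the usual rate $n^{-\bar s/(\bar s+p)}$.

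## 5 Cost of adaptation

The term $\log(eD_m)/n$ of Theorem 1 is absent from Proposition 1. The next theorem shows that it is the price of not knowing $m$.

**Theorem 2** *Let $p\ge2$, $r\in(1,\infty]$, and let $k$ be an integer with $1\le k\le n/2$. Set $J:=2^k$, and let $\nu$ be Lebesgue measure on $[0,1]^p$. There exist a tensorized orthonormal basis, a law $\mu$ with $\|\mathrm d\mu/\mathrm d\nu\|_\infty=2^J$, indices $m^1,\dots,m^J$ and functions $b_j\in S_{m^j}$ such that*
$$\|b_j\|_{2r}=1,\qquad J\le D_{m^j}\le J^2,\qquad\|G_{m^j}^{-1}\|_{\rm op}\le4,\qquad K_\nu^\infty(m^j)\le J^2n^{1/r},$$
*with the following property. Let the design be i.i.d. with law $\mu$, and let the noise be independent of it with any fixed law. Then every estimator $\hat b$ satisfies*
$$\max_{j\le J}\ \mathbb E_{b_j}\|\hat b-b_j\|_\mu^2\ \ge\ \frac18\Big(\frac kn\Big)^{1/r'}.$$

If $J^2\le n^{1/(2r')}$ and $n$ is large, all the $m^j$ belong to $\mathscr M_{n,\alpha}$, and $d_{m^j}=\log(eD_{m^j})\le3k$. The bias of $b_j$ in $S_{m^j}$ is zero and $\sigma$ is arbitrary. So the order of the remainder of Corollary 1 cannot be improved for stable models, even if $\mu$ and the law of the noise are known.

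*Remark 2 (Consequence for (1))* Take $k=1$, $r<\infty$ and standard Gaussian noise. Then $D_{m^j}=2$ and the density is bounded by $4$. The constants in (1) do not depend on the basis, and they depend on $b$ and $\mu$ only through $\|b\|_{2r}$ and $\|\mathrm d\mu/\mathrm d\nu\|_\infty$. Thus (1) would give a risk $O(1/n)$, against the lower bound $n^{-1/r'}/8$.

The gap is in the display preceding equation (25) of Dussap (2023). The norms $\|\cdot\|_\mu$ and $\|\cdot\|_n$ are compared there at a point of $S_m+S_{\hat m}$, although the comparison has been established only on each model separately. This is harmless when $p=1$, because the models are nested.

That paper also takes empirical Gram matrices to be almost surely invertible. This does not restore (1), see the end of Section 7.3.

*Remark 3 (Unstable models)* The order $(D_m/n)^{1/r'}$ is also attained, even when $m$ is known. Let $\mu=\nu$ be Lebesgue measure on $[0,1]^p$. Let $S_m$, with $m=(D,1,\dots,1)$ and $D\le n$, be spanned by the indicators of $D$ disjoint slabs of measure $1/n$. Let $b$ equal $\pm(n/D)^{1/(2r)}$ on each slab and $0$ elsewhere, so that $\|b\|_{2r}=1$. The argument leading to (9) below gives the lower bound $\frac14(D/n)^{1/r'}$.

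The cost of adaptation disappears when sums of stable models are stable:

**(S)** There is $c_0\ge1$ such that $K_\mu^\infty(S_m+S_{m'})\le c_0\big(K_\mu^\infty(m)\vee K_\mu^\infty(m')\big)$ for all $m,m'$.

**Lemma 2** *Condition (S) holds with $c_0=1$ if $p=1$. It holds with $c_0=2c_2/c_1$ if $c_1\mu^\otimes\le\mu\le c_2\mu^\otimes$ for some product measure $\mu^\otimes$ and some $c_1,c_2>0$.*

The choice $\mu^\otimes=\nu$ is the compact case. Let $\hat b_m$ be the least squares estimator on $S_m$ computed from the whole sample. Set $\kappa:=\beta n/\log n$ and
$$\widehat{\mathscr M}:=\{m:K_n^\infty(m)\le\kappa\},\qquad\hat m\in\operatorname*{arg\,min}_{m\in\widehat{\mathscr M}}\Big(-\|\hat b_m\|_n^2+2\sigma^2\frac{D_m}n\Big),$$
with $\hat b_{\hat m}:=0$ if $\widehat{\mathscr M}$ is empty.

**Theorem 3** *Assume (A) and (S). Let the noise be i.i.d. and independent of the design, with known variance $\sigma^2>0$ and a finite moment of order $q>6$. If $0<\beta\le1/(450c_0)$ and $n\ge2$, then*
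$$\mathbb E\|b-\hat b_{\hat m}\|_\mu^2\le C\inf_{m:\,K_\mu^\infty(m)\le\kappa/4}\mathcal R(m)+C'\,\frac{\mathbb E|\varepsilon_1|^q}{\sigma^q}\,\frac{\sigma^2}n+C'\,\frac{\|b\|_\mu^2}{n^2},$$
*where $C$ is absolute and $C'$ depends only on $(p,q)$.*

The infimum covers every $m$ with $K_\nu^\infty(m)\|G_m^{-1}\|_{\rm op}\le\kappa/4$, and hence all of $\mathscr M_{n,\beta/4}$. No density is assumed.

## 6 Concluding remark

Stability of the Gram matrix is not needed for adaptive estimation by projection. It affects only the size of the set on which $b$ cannot be recovered.

The proof of Theorem 1 uses the tensor structure only to count models. After adding the candidate $(0,0)$ to each level, it applies to any family of linear spaces with at most $D^p$ members of dimension at most $D$, such as splines on regular grids. It thus covers three extensions raised by Dussap (2023): unknown variance, heteroskedastic noise, and models not built from an orthonormal basis.

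The constants $C$, $C'$ and $n_*$ are large, and we have not studied the procedure numerically. We do not know whether $\gamma=1$ is attainable for a general design, or whether the term $\log(eD_m)$ is needed when $p=1$.

## 7 Proofs

For any event $E$, the choice $\phi(x)=\mathbb P[E\mid U_i=x]$ shows that
$$\mathbb E\big[b(U_i)^2\mathbf 1_E\big]\le\omega_b(\mathbb P[E]).\tag{3}$$
Given $\tau$ and the design, the variables $\eta_i:=Z_i-b(U_i)$ are independent and centered, with variance at most $\sigma^2$.

### 7.1 Proofs of Section 3

*Proof (Proposition 1)* Let $s:=n_1+1$. Let $P$ be the orthogonal projector of $\mathbb R^s$ onto $\{(t(U_i))_{i\le s}:t\in S_m\}$. Write $\mathbf b:=(b(U_i))_{i\le s}$, $h:=P_{ss}$ and $\ell:=\ell_m(U_s)$. Since $h$ is the supremum of $y_s^2$ over the vectors $y$ of norm at most $1$ in the range of $P$, we have $h=\ell/(1+\ell)$.

Suppose that $\ell\le\theta$. The function $\hat t_m$ is also a least squares fit to the extended responses $(Z_1,\dots,Z_{n_1},\hat t_m(U_s))$. Hence $\hat t_m(U_s)=\sum_{i<s}P_{si}Z_i+h\,\hat t_m(U_s)$, which rearranges to
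$$\hat t_m(U_s)-b(U_s)=(1+\ell)\Big[(P\mathbf b-\mathbf b)_s+\sum_{i<s}P_{si}\eta_i\Big].$$
As $\sum_iP_{si}^2=h$, integrating over the noise gives
$$\mathbb E\big[(\check b_m-b)^2(U_s)\mathbf 1_{\ell\le\theta}\big]\le(1+\theta)^2\,\mathbb E\big[(P\mathbf b-\mathbf b)_s^2+\sigma^2h\big].$$
By exchangeability, $\mathbb Eh=\mathbb E[\operatorname{Tr}P]/s\le D_m/s$. Likewise, for every $t\in S_m$,
$$\mathbb E(P\mathbf b-\mathbf b)_s^2=\frac1s\,\mathbb E|P\mathbf b-\mathbf b|^2\le\|b-t\|_\mu^2.$$
On $\{\ell>\theta\}$ the squared error is $b(U_s)^2$, and (3) applies. □

*Proof (Proposition 2)* (i) Markov's inequality gives
$$\pi_m=\mathbb P\Big[h>\frac\theta{1+\theta}\Big]\le\frac{(1+\theta)D_m}{\theta n_1}\le\frac{4D_m}{\theta n}.$$

(ii) Generate $\tau$ by sorting i.i.d. uniform variables $u_1,\dots,u_n$ on $[0,1]$, and let $I:=\{i:u_i\le1/4\}$. By Hoeffding's inequality, $\mathbb P[|I|>n_1]\le e^{-2(0.04)^2n}\le e^{-n/400}$. Outside this event, $I\subset\{\tau(1),\dots,\tau(n_1)\}$.

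Let $\psi$ be the vector formed by a $\mu$-orthonormal basis of $\{t\mathbf 1_{A'}:t\in S_m\}$. Then $|\psi|^2\le K$. The matrices $\mathbf 1_{i\in I}\,\psi(X_i)\psi(X_i)^\top$ are independent, and their means sum to $\frac n4\mathrm{Id}$. Apply Theorem 4 with $\delta=0.96$, for which $c(\delta)\ge4/5$. The smallest eigenvalue of their sum is at least $n/100$, except with probability $D_me^{-n/(5K)}$.

Outside the two exceptional events, $\ell_m\le100K/n\le\theta$ on $A'$. Finally, $\mathbb P[U_{n_1+1}\notin A']=\mu(A\setminus A')$. □

### 7.2 Proofs of Section 4

*Proof (Lemma 1)* For $c=1,2$, define the skew-symmetric matrix
$$M^c_{gg'}:=\mathbf 1\{g\text{ beats }g'\text{ in round }c\}-\mathbf 1\{g'\text{ beats }g\text{ in round }c\}.$$
By the minimax theorem, there is a probability $w$ on the candidates with $\sum_gw_gM^1_{gg'}\ge0$ for all $g'$. Of any two candidates, at least one beats the other. So for each $g'$, the candidates that beat $g'$ in round 1 have $w$-mass at least $1/2$.

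Since $w^\top M^2w=0$, some $\hat g$ with $w_{\hat g}>0$ satisfies $\sum_gM^2_{\hat gg}w_g\ge0$. The candidates beaten by $\hat g$ in round 2 then have mass at least $(1+w_{\hat g})/2>1/2$. The two sets intersect, so $\hat g$ is a winner. □

Let $\mathcal F_s$ be generated by $(\tau(i),U_i,Z_i)_{i\le s}$. Given $\mathcal F_s$, each $U_i$ with $i>s$ has law
$$\rho_s:=\frac1{n-s}\sum_{i\notin\{\tau(1),\dots,\tau(s)\}}\mu_i .$$
With equal marginals, set $a_s:=1$; then $\rho_s=\mu$, also for $s=n$ by convention. For a general design, set $a_s:=1-s/n$. In both cases the numbers $a_s$ and the measures $a_s\rho_s$ are nonincreasing in $s$. For a candidate $g=(f,T)$, the quantity
$$\bar Q_s^\lambda(g):=a_s\Big(\|f-b\|_{\rho_s}^2+\lambda(T^2+\sigma^2)\Big)$$
is therefore nonincreasing in $s$ and nondecreasing in $\lambda$.

The next lemma is the main step. The same penalized risk appears on both sides, which allows it to be iterated.

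**Lemma 3** *Consider a tournament with parameters $(\lambda,N,v)$ among $M$ candidates that are $\mathcal F_s$-measurable, played on the observations $s+1,\dots,s'$. Assume that $v\ge5$, $M^2\le2^v$ and $\delta:=(\lambda N)^{-1/2}\le1$. Then the winner $\hat g$ satisfies, for each candidate $g'$,*
$$\mathbb E\big[\bar Q_{s'}^\lambda(\hat g)\mid\mathcal F_s\big]\le e^{200\delta}\,\bar Q_s^\lambda(g').$$

*Proof* **Step 1: one block.** Fix a block $B=\{j+1,\dots,j+N\}$ and two candidates $g=(f,T)$ and $g'=(f',T')$. Put
$$R:=\|f-b\|_{\rho_j}^2,\qquad V:=\lambda(T^2+\sigma^2),\qquad Q:=R+V,$$
and define $R',V',Q'$ likewise. With $u:=f-f'$,
$$\Delta:=\Gamma_B(g)-\Gamma_B(g')=\frac1N\sum_{i\in B}\zeta_i+V-V',\qquad\zeta_i:=u(U_i)\big(f(U_i)+f'(U_i)-2Z_i\big).$$
In this step, expectations are conditional on $\mathcal F_j$. We have $\mathbb E\Delta=Q-Q'$ and
$$\mathbb E\zeta_i^2\le(T+T')^2\|f+f'-2b\|_{\rho_j}^2+4\sigma^2\|u\|_{\rho_j}^2\le\frac4\lambda(R+R')(V+V').$$

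The $\zeta_i$ are drawn without replacement from $d=n-j$ independent variables. If these have means $y_1,\dots,y_d$, then for $i\ne i'$,
$$\mathbb E\zeta_i\zeta_{i'}=\frac{(\sum_k y_k)^2-\sum_k y_k^2}{d(d-1)}\le\Big(\frac1d\sum_k y_k\Big)^2=(\mathbb E\zeta_i)^2 .$$
The covariances are thus nonpositive, and
$$\mathbb E(\Delta-Q+Q')^2\le4\delta^2(R+R')(V+V').\tag{4}$$

Let $\langle\cdot,\cdot\rangle_B$ be the empirical inner product on $B$. Set $\Pi:=\langle u,f'-Z\rangle_B^2/\|u\|_B^2$, with the convention $0/0=0$. Integrating over the noise first and using the Cauchy–Schwarz inequality, we get $\mathbb E\Pi\le R'+\sigma^2/N\le Q'$. Moreover,
$$\Delta=\|u\|_B^2+2\langle u,f'-Z\rangle_B+V-V'\ge-\Pi+V-V'.\tag{5}$$
Define
$$W_B(g,g'):=\frac{(\Delta-Q+Q')^2}{4\delta^2(R+R')(V+V')}+\frac\Pi{Q'}.$$
By (4), its conditional mean is at most $2$.

Suppose that $\Delta\le0$ and $W_B(g,g')\le x$. Then (5) gives $V\le V'+xQ'$, so $V+V'\le(2+x)Q'$. Therefore
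$$Q-Q'\le|\Delta-Q+Q'|\le2\delta\sqrt{x(2+x)(Q+Q')Q'}\le2\delta(1+x)\sqrt{Q'}\big(\sqrt Q+\sqrt{Q'}\big).$$
It follows that $\sqrt Q\le(1+2\delta(1+x))\sqrt{Q'}$, that is,
$$\bar Q_j^\lambda(g)\le\big(1+2\delta(1+x)\big)^2\,\bar Q_j^\lambda(g').\tag{6}$$

**Step 2: all blocks.** For each round and each ordered pair of candidates, take the median of the $2v-1$ values $W_B(g,g')$. Let $\xi$ be the largest of these $2M^2$ medians. By Markov's inequality and successive conditioning, $v$ given blocks all satisfy $W_B(g,g')>x$ with probability at most $(2/x)^v$. Hence
$$\mathbb P[\xi>x\mid\mathcal F_s]\le2M^2\binom{2v-1}v\Big(\frac2x\Big)^v\le\Big(\frac{16}x\Big)^v,$$
and $\mathbb E[\xi^4\mid\mathcal F_s]\le16^4\,v/(v-4)\le24^4$.

**Step 3: conclusion.** If $g$ beats $g'$ in a round, then $\Delta\le0$ on at least $v$ of its blocks, whereas $W_B(g,g')>\xi$ on at most $v-1$ of them. So (6) holds with $x=\xi$ for some block of that round.

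Apply this to $(\hat g,g)$ in round 2 and to $(g,g')$ in round 1, where $g$ is given by the definition of a winner. Round 2 comes after round 1, and $\bar Q^\lambda_j$ is nonincreasing in $j$. The two inequalities therefore combine into
$$\bar Q_{s'}^\lambda(\hat g)\le\big(1+2\delta(1+\xi)\big)^4\,\bar Q_s^\lambda(g').$$
By Minkowski's inequality, the factor has conditional mean at most $(1+50\delta)^4\le e^{200\delta}$. □

**Lemma 4** *Let $m$ have level $l$, let $s_2:=n_1+n_2$, and let $\mathcal E_m$ be the left side in Proposition 1. Then*
$$\mathbb E\big[\|\bar b_m-b\|_{\rho_{s_2}}^2+\lambda_lT_m^2\big]\le(1+2\theta)\big(\mathcal E_m+\omega_b(k_l/n_2)\big).$$

*Proof* By exchangeability, $\mathbb E(\check b_m-b)^2(U_i)=\mathcal E_m$ for all $i>n_1$. The value of $\bar b_m$ lies between $0$ and that of $\check b_m$, so by convexity
$$(\bar b_m-b)^2\le(\check b_m-b)^2+b^2\,\mathbf 1_{\{|\check b_m|>T_m\}}.$$
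The variables $|\check b_m(U_i)|$, $n_1<i\le s_2+1$, are exchangeable. Hence $\mathbb P[|\check b_m(U_{s_2+1})|>T_m]\le k_l/(n_2+1)$. Evaluating the last display at $U_{s_2+1}$ and using (3), we obtain
$$\mathbb E\|\bar b_m-b\|_{\rho_{s_2}}^2\le\mathcal E_m+\omega_b(k_l/n_2).$$

Next, let $I$ index the $k_l$ largest values of $|\check b_m(U_i)|$ on the first segment. Then
$$k_lT_m^2\le2\sum_{n_1<i\le s_2}\Big[(\check b_m-b)^2(U_i)+b(U_i)^2\mathbf 1_{i\in I}\Big].$$
The probabilities $\mathbb P[i\in I]$ sum to $k_l$. By (3) and the concavity of $\omega_b$,
$$\frac{k_l}{n_2}\,\mathbb ET_m^2\le2\mathcal E_m+2\omega_b(k_l/n_2).$$
It remains to use $\lambda_l\le\theta k_l/n_2$. □

*Proof (Theorem 1)* Below, $C$ is absolute and $C'$ depends only on $(\theta,p)$; both may change from line to line. Fix $m$ of level $l$ with $D_m\le n$, and let $s_3:=n_1+2n_2$.

Level $l$ contains at most $2^{p2^l}$ models. Lemma 3 thus applies to its tournament with $\delta=\theta$, and
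$$\mathbb E\,\bar Q_{s_3}^{\lambda_l}(w_l)\le e^{200\theta}\,\mathbb E\,\bar Q_{s_2}^{\lambda_l}(\bar b_m,T_m).$$
It also applies to the tournament that defines $g_j$, with
$$\delta_j^2:=\theta^2N_j/N_j'\le6\theta^2j^22^{-j}.$$
Indeed $\delta_j\le1$, and moreover $\sum_j\delta_j\le C\theta$. Let $e_j$ be the time at which this tournament ends, with $e_L:=s_3$. Since $\lambda_j\le\lambda_{j+1}$, we get
$$\mathbb E\,\bar Q_{e_l}^{\lambda_l}(g_l)\le e^{200\delta_l}\,\mathbb E\,\bar Q_{s_3}^{\lambda_l}(w_l),\qquad\mathbb E\,\bar Q_{e_j}^{\lambda_j}(g_j)\le e^{200\delta_j}\,\mathbb E\,\bar Q_{e_{j+1}}^{\lambda_{j+1}}(g_{j+1})\quad(j<l).$$
Chaining these inequalities and using Lemma 4 yields
$$a_{n_0}\,\mathbb E\|\hat f-b\|_{\rho_{n_0}}^2\le a_{n_1}(1+C\theta)\big(\mathcal E_m+\omega_b(k_l/n_2)+\lambda_l\sigma^2\big).$$

As $2^l\le3\log(eD_m)$, both $\lambda_l$ and $k_l/n_2$ are at most $C'\log(eD_m)/n$. In particular $\lambda_l\le(\theta D_m+C')/n$. Proposition 1 and the bound $n_1\ge(1-3\theta)n_0$ now give
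$$a_{n_0}\mathbb E\|\hat f-b\|_{\rho_{n_0}}^2\le a_{n_1}(1+C\theta)\Big(\inf_{t\in S_m}\|b-t\|_\mu^2+\sigma^2\frac{D_m}{n_0}\Big)+C'\omega_b\Big(\pi_m+\frac{\log(eD_m)}n\Big)+C'\frac{\sigma^2}n.\tag{7}$$
With equal marginals, this is the theorem.

For a general design, let $\hat f_1,\hat f_2,\hat f_3$ be the three outputs. Let $I_1,I_2,I_3$ be the disjoint sets of original indices in their stretches. Each $i$ lies outside at least two of these sets, and the median of three numbers lies between any two of them. So, for every $i$ and at every point of $A$,
$$(\tilde b-b)^2\le\sum_{c:\,i\notin I_c}(\hat f_c-b)^2.$$
Integrate with respect to $\mu_i$ and average over $i$. The three pairs $(\hat f_c,I_c)$ have the same law, so
$$\mathbb E\|\tilde b-b\|_\mu^2\le\sum_{c=1}^3\mathbb E\Big[\frac1n\sum_{i\notin I_c}\|\hat f_c-b\|_{\mu_i}^2\Big]=3a_{n_0}\,\mathbb E\|\hat f-b\|_{\rho_{n_0}}^2.\tag{8}$$
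For $n\ge n_*$ we have $3a_{n_1}\le2(1+C\theta)$ and $n/n_0\le3(1+\theta)$. Inequalities (7) and (8) then give the theorem with $\gamma=6$. □

*Proof (Corollary 1)* Let $D_m\le n$. If $K_\mu^\infty(m)$ satisfies the stated bound, Proposition 2(ii) with $A'=A$ gives $\pi_m\le D_mn^{-2}+e^{-n/400}\le401/n$. Otherwise we use Proposition 2(i). In both cases $\pi_m+\log(eD_m)/n\le C'd_m/n$, and we conclude by (2).

If $D_m>n$, then $d_m=D_m$ and the claimed bound is at least $C'(\|b\|_\mu^2+\sigma^2/n)$. For $C'$ large enough, it follows from Theorem 1 applied with $m=(1,\dots,1)$. □

### 7.3 Proof of Theorem 2

We may take $p=2$. Any further coordinate is taken uniform and independent, with a basis that starts with the constant $1$ and with model index $1$.

**The basis.** Let $\chi_1,\dots,\chi_J$ be the first Rademacher functions on $[0,1]$. Let $F$ be the set of $x$ such that the fractional part of $2^Jx$ is less than $1/n$. It has measure $1/n$ and is independent of $(\chi_1,\dots,\chi_J)$. Set
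$$H:=(n/k)^{1/(2r)},\qquad w:=c\,(\mathbf 1_{F^c}+H\mathbf 1_F),\qquad c^{-2}:=1-\frac1n+\frac{H^2}n\in[1,2].$$
The first basis starts with $\chi_1,\dots,\chi_J$. The second starts with $w\chi_J,\dots,w\chi_1$, in this reversed order. Both families are orthonormal, and we complete them arbitrarily.

For $m^j:=(j,J+1-j)$, the basis of $S_{m^j}$ consists of the functions
$$\chi_a(x_1)\,\chi_{a'}(x_2)\,w(x_2),\qquad a\le j\le a'\le J.$$
Thus $J\le D_{m^j}\le J^2$ and $K_\nu^\infty(m^j)=D_{m^j}c^2H^2\le J^2n^{1/r}$.

**The design.** Let $e_1,\dots,e_J$ enumerate $\{-1,1\}^k$. Define the disjoint sets
$$E_0:=\{x:\ x_2\notin F,\ \chi_j(x_1)\chi_j(x_2)=1\text{ for all }j\},$$
$$E_s:=\{x:\ x_2\in F,\ \chi_j(x_1)\chi_j(x_2)=e_{j,s}\text{ for all }j\},\qquad1\le s\le k.$$
We have $\nu(E_0)=2^{-J}(1-1/n)$ and $\nu(E_s)=2^{-J}/n$. Let $\mu$ be uniform on each of these sets, with $\mu(E_0)=1-k/n$ and $\mu(E_s)=1/n$. Its density has maximum $2^J$.

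On $E_0$, the basis functions of $S_{m^j}$ equal $c\,\chi_a(x_1)\chi_{a'}(x_1)$. For $a\le j\le a'$, the products $\chi_a\chi_{a'}$ are distinct Walsh functions. They are therefore orthonormal under the uniform law on $E_0$, under which $x_1$ is uniform. It follows that $G_{m^j}\succeq c^2(1-k/n)\,\mathrm{Id}\succeq\frac14\mathrm{Id}$.

**The lower bound.** The function $f_j(x):=\chi_j(x_1)\chi_j(x_2)w(x_2)/c$ belongs to $S_{m^j}$. It equals $1$ on $E_0$ and $He_{j,s}$ on $E_s$. Draw $j$ uniformly, so that the signs $e_{j,1},\dots,e_{j,k}$ are independent and uniform.

With probability $(1-1/n)^n\ge1/4$, no design point falls in $E_s$. In that case $e_{j,s}$ remains uniform given the data, and the posterior mean squared error is at least $H^2$ at each point of $E_s$. Summing over $s$ gives
$$\frac1J\sum_j\mathbb E_{f_j}\|\hat b-f_j\|_\mu^2\ge\frac{kH^2}{4n}=\frac14\Big(\frac kn\Big)^{1/r'}.\tag{9}$$
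The number $\|f_j\|_{2r}^2$ does not depend on $j$ and is at most $2$. The choice $b_j:=f_j/\|f_j\|_{2r}$ proves the theorem. □

*Complement to Remark 2.* Fix $n$, and take $k=1$, $r<\infty$ and Gaussian noise. Replace the two prescribed functions of each basis by their Bernstein polynomials of high degree, orthonormalize them, and complete the bases with polynomials. Since $\mu$ has a density, every empirical Gram matrix with $D_m\le n$ is then almost surely invertible.

As the degree grows, the new functions converge almost everywhere to the old ones, and their sup norms are asymptotically no larger. So the bounds on $G_{m^j}$ and $K_\nu^\infty(m^j)$ persist up to a factor $2$, and the laws $\mathbb P_1,\mathbb P_2$ of the data converge in total variation. The two-point lower bound $\frac14\|b_1-b_2\|_\mu^2\,(1-\mathrm{TV}(\mathbb P_1,\mathbb P_2))$ therefore has a limit of at least $n^{-1/r'}/8$. The contradiction with (1) remains.

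### 7.4 Proofs of Lemma 2 and Theorem 3

*Proof (Lemma 2)* For $p=1$ the models are nested. In the second case, we may assume that $K_\mu^\infty(m)$ and $K_\mu^\infty(m')$ are finite. For each $k$, the first $m_k\vee m_k'$ functions $\varphi_j^k$ are then bounded, and linearly independent in the $\mathrm L^2$ space of the $k$-th factor of $\mu^\otimes$.

Applying Gram–Schmidt in each coordinate produces $\mu^\otimes$-orthonormal bases of $S_m$ and $S_{m'}$ whose union is an orthonormal basis of $S_m+S_{m'}$. Hence
$$K_{\mu^\otimes}^\infty(S_m+S_{m'})\le K_{\mu^\otimes}^\infty(m)+K_{\mu^\otimes}^\infty(m').$$
We conclude with $c_1K_\mu^\infty\le K_{\mu^\otimes}^\infty\le c_2K_\mu^\infty$. □

*Proof (Theorem 3)* Let $\mathscr N:=\{m:K_\mu^\infty(m)\le4\kappa\}$. Both $\mathscr N$ and $\widehat{\mathscr M}$ are contained in $\{m:D_m\le n\}$, which has at most $n(1+\log n)^{p-1}$ elements. Let $\Omega$ be the event on which:

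- (a) $\|t\|_\mu^2\le4\|t\|_n^2$ for all $m,m'\in\mathscr N$ and all $t\in S_m+S_{m'}$;
- (b) $\widehat{\mathscr M}\subset\mathscr N$.

We first show that, for each $i$,
$$\mathbb P[\Omega^c\mid X_i]\le C'n^{-3}.\tag{10}$$

For (a), let $\psi$ be the vector formed by a $\mu$-orthonormal basis of $S_m+S_{m'}$. By (S), $|\psi|^2\le K:=4c_0\kappa\le n/2$. Hence $\sum_{j\ne i}\mathbb E[\psi(X_j)\psi(X_j)^\top]\succeq\frac n2\mathrm{Id}$. Apply Theorem 4 with $\delta=1/2$, for which $c(\delta)\ge1/8$. Given $X_i$, property (a) fails for this pair with probability at most $2n\,e^{-n/(16K)}\le2n^{-6}$.

For (b), let $m\notin\mathscr N$. If $S_m$ contains an unbounded function, then $m\notin\widehat{\mathscr M}$. Otherwise, there is a deterministic $t\in S_m$ with $\|t\|_\infty=1$ and $\|t\|_\mu^2<1/(4\kappa)$. The event $m\in\widehat{\mathscr M}$ implies
$$\sum_{j\ne i}t(X_j)^2\ge\frac n\kappa-1\ge\frac n{2\kappa}.$$
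This sum has independent terms in $[0,1]$ and mean at most $n/(4\kappa)$. By the scalar Chernoff bound, the displayed event has probability at most $e^{-n/(12\kappa)}\le n^{-6}$. A union bound proves (10).

Now fix $m$ with $K_\mu^\infty(m)\le\kappa/4$, and $t\in S_m$. On $\Omega$ we have $m\in\widehat{\mathscr M}$ by (a), and $\hat m\in\mathscr N$ by (b). So (a) applies to $\hat b_{\hat m}-t$, and
$$\|b-\hat b_{\hat m}\|_\mu^2\le2\|b-t\|_\mu^2+16\|b-t\|_n^2+16\|b-\hat b_{\hat m}\|_n^2.$$
The event $\Omega$ depends only on the design, so we may apply Theorem 5 conditionally on it. For $q>6$, the sum $\sum_mD_m^{2-q/2}=(\sum_{j\ge1}j^{2-q/2})^p$ is finite. Taking expectations and optimizing in $t$ and $m$ gives the first two terms of the bound.

On $\Omega^c$, we use
$$\|\hat b_{\hat m}\|_\mu^2\le\|\hat b_{\hat m}\|_\infty^2\le\kappa\|\hat b_{\hat m}\|_n^2\le\frac\kappa n\sum_iY_i^2.$$
We have $\mathbb E[Y_i^2\mathbf 1_{\Omega^c}]=\mathbb E\big[(b(X_i)^2+\sigma^2)\,\mathbb P[\Omega^c\mid X_i]\big]$ and $\kappa\le n$. By (10), the event $\Omega^c$ contributes at most $C'(\|b\|_\mu^2+\sigma^2)/n^2$ to the risk. □

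## A Results used from the literature

**Theorem 4 (Matrix Chernoff bound; Tropp 2012, Theorem 1.1)** *Let $M_1,\dots,M_n$ be independent positive semi-definite $d\times d$ matrices with $\|M_i\|_{\rm op}\le K$. Let $\Lambda:=\lambda_{\min}(\sum_i\mathbb EM_i)$. For $\delta\in(0,1)$ and $c(\delta):=\delta+(1-\delta)\log(1-\delta)$,*
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_iM_i\Big)\le(1-\delta)\Lambda\Big]\le d\,e^{-c(\delta)\Lambda/K}.$$

**Theorem 5 (Baraud 2000, Corollary 3.1, in the form of Theorem 4 of Dussap 2023)** *Let the design be fixed. Let the noise be i.i.d. and centered, with variance $\sigma^2$ and a moment of order $q>4$. Let $\hat m$ minimize $-\|\hat b_m\|_n^2+2\sigma^2D_m/n$ over a finite collection $\mathscr M$ of models on which $\|\cdot\|_n$ is a norm. Then, with $C$ absolute,*
$$\mathbb E\|b-\hat b_{\hat m}\|_n^2\le C\min_{m\in\mathscr M}\Big(\inf_{t\in S_m}\|b-t\|_n^2+\sigma^2\frac{D_m}n\Big)+C(q)\,\frac{\mathbb E|\varepsilon_1|^q}{\sigma^q}\,\frac{\sigma^2}n\sum_{m\in\mathscr M}D_m^{2-q/2}.$$
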